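# Inverse Optimal Control from Incomplete Trajectory Observations under an Uncertain Future: A Flatness Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

An objective function can be learned from a short trajectory segment because the unobserved future enters the optimality conditions through one costate vector. This argument presumes that the demonstrator knows the future. This article determines when segments suffice if the demonstrator keeps receiving information that the observer cannot see.

We consider analytic discrete-time systems near a regular controllable equilibrium, a nondegenerate cost that does not split over independent subsystems, and segment distributions with bounded conditional densities. If the system is backward flat with memory $\nu$, a generic distribution of segments of length $\nu+1$ determines the weights up to scale, for any number of features that are independent modulo potential shaping. This length is minimal. If the system is not backward flat, some weights cannot be learned from any number of segments of any finite length. For non-flat single-input systems and for generic underactuated systems, every such distribution is strictly locally optimal for every running cost.

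We also treat continuation costs with bounded gradient, near a trajectory that satisfies the deterministic rank condition. There the observation length needed for worst-case accuracy $\varepsilon$ stays bounded for flat systems. For the two non-flat classes it is $\Theta(\sqrt{\log(1/\varepsilon)})$ without disturbances and $\Theta(\log(1/\varepsilon))$ with additive disturbances of unknown law.

## 1 Introduction

Inverse optimal control (IOC) infers the cost that an agent minimizes from the way the agent behaves (Kalman 1964; Ng and Russell 2000). It is used to transfer skills to robots (Abbeel and Ng 2004) and to study human movement (Mombaur et al. 2010). The cost is usually modeled as a linear combination of known features, and the task is to find the weights.

Often only a piece of a motion is recorded. Jin et al. (2021) showed that a piece can be enough. Their recovery matrix represents everything after the segment by an unknown costate, and a rank condition certifies that the segment determines the weights. Neither the horizon nor the goal has to be known to the observer.

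Both, however, have to be known to the demonstrator. In practice a target moves, a disturbance arrives, or a person starts reaching before the goal is announced (Chapman et al. 2010). The costate is then revised during the segment, and the optimality conditions hold only in conditional expectation. This article asks for which systems learning from segments survives such uncertainty, and how long the segments must then be.

### 1.1 Related Work

Direct IOC methods fit the weights to optimality conditions (Keshavarz et al. 2011). Versions for incomplete data were developed by Jin et al. (2021), by Molloy et al. (2020) for constrained inputs, and by Liang et al. (2020) for collections of segments. They assume a deterministic problem and give conditions to be checked on the data. Jin, Li and Fridovich-Keil (2026) characterize identifiability for receding-horizon linear quadratic regulators. Stochastic IOC methods specify the future, for example by a finite-horizon problem (Nakano 2020) or a stationary discounted one (Wang et al. 2025).

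In econometrics the future is eliminated by perturbing a decision and then undoing the perturbation. This yields the Euler equations of Hansen and Singleton (1982) and, for discrete choices, the finite dependence method (Arcidiacono and Miller 2020). Our estimator is of this kind. Our main concern is the converse: whether anything else can be learned, and for which dynamics these equations suffice. For finite choice problems with known payoffs, de Oliveira and Lamba (2022) characterize the behavior that some unknown flow of information can justify.

The relevant property of the dynamics comes from nonlinear control. Grizzle (1986) characterized feedback linearizability by a sequence of involutive distributions, and Kolar et al. (2023) extended the test to forward flatness. Backward flatness is tested in Schrotshamer et al. (2026) and in arXiv:2612.13286. Our Lemma 1 is a variant of these constructions. To our knowledge, flatness has not previously been shown to govern the identifiability of a cost.

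### 1.2 Contributions

This article obtains the following results for analytic systems.

1) For systems in a normal form, which exists near every regular equilibrium, we characterize exactly the costs that explain a segment distribution with bounded conditional densities (Theorem 1). For controllable non-flat single-input systems and generic underactuated systems, all costs do (Corollary 1).

2) Near a regular controllable equilibrium, a nondegenerate non-splitting cost can be learned in every feature set that is independent modulo shaping if and only if the system is backward flat. The minimal length is one plus the memory of the system, whatever the number of features, and it suffices for generic distributions (Theorem 2).

3) For continuation costs with bounded gradient, near a trajectory satisfying the deterministic rank condition, we bound the remaining ambiguity from above. For the non-flat systems in 1), with no disturbance or an additive one, we give lower bounds whose exponents have the same order (Theorem 3).

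Section 2 formulates the problem. Section 3 introduces the causal recovery matrix and determines what segments reveal. Section 4 treats identification and observation length. Section 5 gives examples, and Section 6 concludes.

### Notation

A prime denotes transposition, and $\operatorname{col}$ stacks its arguments. Subscripts $x,u$ denote partial derivatives; gradients of scalar functions are columns. Superscripts index coordinates. For a random vector, $\|v\|^2=\mathbb E|v|^2$, and $\|v\|_\infty$ is the essential supremum of $|v|$. Smooth means $C^\infty$. Positive constants $c,C$ may change from line to line.

## 2 Problem Formulation

Consider the system
$$x_{k+1}=f(x_k,u_k,w_k),\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,\ w_k\in\mathbb R^d,\tag{1}$$
where $f$ is real analytic and $w_k$ is a recorded disturbance. The case $d=0$ is the system of Jin et al. (2021). Write $z_k=(x_k,u_k,w_k)$, $A_k=f_x(z_k)$ and $B_k=f_u(z_k)$.

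A *segment* of length $l$ is $\xi=(z_0,\dots,z_{l-1})$. The running cost is $L=\omega'\phi$, where $\phi(z)$ is a vector of $r\ge2$ smooth features. For any function $\eta(z)$ we regard
$$J_\eta(u)=\sum_{k=0}^{l-1}\eta(z_k)$$
and $x_l(u)$ as functions of the input sequence, with $x_0$ and the disturbances fixed.

The demonstrator's information is a filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_{l-1}$. The state $x_0$ is $\mathcal G_0$-measurable and $w_k$ is $\mathcal G_k$-measurable. Everything after the segment is summarized by a *continuation cost* $g$. This is a $\mathcal G_{l-1}$-measurable random $C^2$ function that is bounded on compact sets, together with its first two derivatives, uniformly over outcomes. None of these objects is affected by the inputs. The demonstrator chooses $\mathcal G_k$-measurable inputs to minimize
$$\mathcal J(u)=\mathbb E\big[J_L(u)+g(x_l(u))\big].\tag{2}$$
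Any window of a longer finite-horizon problem has this form, as one sees by freezing the inputs outside the window.

All segment laws below have compact support in the domain under consideration.

**Definition 1.** The cost $L$ *explains* a law $Q$ if some demonstrator has an input sequence $u$ whose segment has law $Q$ and which is a strict local minimizer: for some $\rho,\mu>0$,
$$\mathcal J(u+v)\ge\mathcal J(u)+\mu\|v\|^2\quad\text{for all $(\mathcal G_k)$-adapted $v$ with }\|v\|_\infty\le\rho.\tag{3}$$

The observer knows $f$ and $\phi$ and receives independent segments with law $Q$. The filtration, the continuation cost and the disturbance law are unknown. Two weight vectors that explain the same $Q$ therefore cannot be distinguished by any amount of data.

Let $\mathcal F_k=\sigma(z_0,\dots,z_k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Note that $x_{k+1}$ is $\mathcal F_k$-measurable. Unless another filtration is named, "adapted" refers to $(\mathcal F_k)$.

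**Definition 2.** A law is *diffuse*, with bound $D\ge1$, if for $1\le k<l$ the conditional law of $(u_k,w_k)$ given $\mathcal F_{k-1}$ has a density at most $D$.

Thus every step contains some surprise, which may be arbitrarily small. Both definitions are preserved by smooth invertible changes of state $x\mapsto\chi(x)$ and of input $u\mapsto\alpha(x,u,w)$.

Two ambiguities are unavoidable. One is the scale of $\omega$. The other is a *shaping term* $h(x)-h(f(z))+b(w)$, which can be absorbed into $g$ (Ng et al. 1999). For a system with an equilibrium at the origin, we call $\phi$ *irredundant* if no nontrivial linear combination of its entries is a smooth shaping term near the origin. Our goal is to decide when $Q$ determines $\omega$ up to scale, and to find the minimal $l$.

## 3 The Causal Recovery Matrix

This section introduces the counterpart of the recovery matrix under uncertainty. We then characterize the costs that explain a diffuse law, state two properties of optimal segments, and compare with existing methods.

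### 3.1 Definition of the Causal Recovery Matrix

**Definition 3.** Let $V_0,\dots,V_{l-1}$ be bounded adapted matrices of equal size with $m$ rows. Set $X_0=0$ and $X_{k+1}=A_kX_k+B_kV_k$. The *causal recovery matrix* is
$$\boldsymbol C(V,Q)=\mathbb E\sum_{k=0}^{l-1}\big(\phi_x(z_k)X_k+\phi_u(z_k)V_k\big)'.\tag{4}$$

Each column of $V$ is a variation available to the demonstrator, because $\mathcal F_k\subseteq\mathcal G_k$. If $\omega'\phi$ explains $Q$, differentiating (2) along these variations gives
$$\boldsymbol C(V,Q)\,\omega=-\mathbb E\big[X_l'\nabla g(x_l)\big].\tag{5}$$
The future disappears from (5) when $X_l=0$. We therefore need to know which input changes can be undone without knowing what comes next.

### 3.2 Free and Bound Inputs

Let $f(0)=0$, $A=f_x(0)$ and $B=f_u(0)$.

**Definition 4.** The system is *backward flat* if, after an invertible analytic change of input $y=\alpha(x,u,w)$ near the origin, some $x_q$ is a function of $(y_k,w_k)_{k<q}$ alone and does not depend on $x_0$. The least possible $q$ is the *memory*.

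For $d=0$, such a $y$ is a backward-flat output in the sense of Schrotshamer et al. (2026). Below, "flat" always means backward flat.

Define $\mathcal N_0(x)=\{0\}$ and
$$\mathcal N_{j+1}(x)=\{v: f_x(z)v\in\mathcal N_j(f(z))+\operatorname{Im}f_u(z)\text{ for all small }(u,w)\}.\tag{6}$$
These subspaces increase with $j$ and are unaffected by changes of input.

**Assumption 1.** The pair $(A,B)$ is controllable and $\operatorname{rank}B=m$. The equilibrium is *regular*: for every $j$, the spaces $\mathcal N_j(x)$ and $\mathcal N_j(f(z))+\operatorname{Im}f_u(z)$ have constant dimension near the origin.

**Definition 5.** Take integers $n=n_0>\dots>n_\nu\ge0$, and put $n_j=n_\nu$ for $j>\nu$. Label the inputs by an $m$-element set $I\subseteq\{1,\dots,n\}$. Write $x^{[j]}=(x^i)_{i\le n_j}$ and $u^{[j]}=(u^i)_{i\in I,\,i\le n_j}$. The system is in *normal form* on an open box $\mathcal Z$ if the following hold for every $j\ge0$.

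- (N1) $f^i=u^i$ for $i\in I$.
- (N2) $f^{[j]}=G_j(x^{[j+1]},u^{[j]},w)$ for some function $G_j$.
- (N3) As functions of $(u,w)$, $G_j(a,\cdot)\not\equiv G_j(b,\cdot)$ if $a\ne b$, and $\partial_aG_j(a,\cdot)v\not\equiv0$ if $v\ne0$.

**Lemma 1 (Normal Form Property).** *Near a regular equilibrium with $\operatorname{rank}B=m$, analytic changes of state and input put the system in normal form, with $n_j=n-\dim\mathcal N_j$. The system is flat if and only if $n_\nu=0$, and then its memory is $\nu\le n$.*

*Proof.* See Appendix A. ∎

Iterating (N2) shows that $x_l$ depends on the inputs only through the entries of $u_k^{[l-1-k]}$, $0\le k<l$. We call these entries *bound* and all other entries *free*, and we write $v=v^{\rm b}+v^{\rm f}$ accordingly.

The variables $(x^{[\nu]},u^{[\nu]})$ form a subsystem, the *core*. Its inputs are bound at all times and for every $l$. The core is empty exactly when the system is flat.

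The next two lemmas hold on any compact box $\mathcal K\subset\mathcal Z$. The first says that no state can imitate another when the next move is uncertain.

**Lemma 2 (Separation Property).** *There are $c\in(0,1]$ and $q>0$ such that, with $\gamma=cD^{-q}$, every random $(u,w)$ in the box with density at most $D$ satisfies*
$$\mathbb E|G_j(a,\cdot)-G_j(b,\cdot)|^2\ge\gamma|a-b|^2,\qquad \mathbb E\big[\partial_aG_j(a,\cdot)'\partial_aG_j(a,\cdot)\big]\succeq\gamma I\tag{7}$$
*for all $j$ and all $a,b$ in the box.*

*Proof.* See Appendix B. ∎

The second says that a continuation cost can both reward and enforce any behavior of the bound inputs.

**Lemma 3 (Enforcement Property).** *Let $Q$ be diffuse with bound $D$, with all $z_k\in\mathcal K$.*

*(a) Let $b_k\in\mathbb R^m$ be bounded, adapted, and zero on the free entries. There is an $\mathcal F_{l-1}$-measurable $p$ with*
$$\mathbb E_k\big[(\partial x_l/\partial u_k)'p\big]=b_k\quad(0\le k<l),\qquad\|p\|_\infty\le(C/\gamma)^l\max_k\|b_k\|_\infty,$$
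*where $C$ depends only on $f$ and $\mathcal K$.*

*(b) There is $c>0$ such that $\|x_l(u+v)-x_l(u)\|\ge c\|v^{\rm b}\|$ for every adapted $v$ whose perturbed segment stays in $\mathcal K$.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *Let the system be in normal form on $\mathcal Z$ and let $Q$ be diffuse. A smooth cost $L$ explains $Q$ if and only if there are $\rho,\mu>0$ such that*
$$\mathbb E\big[J_L(u+v)-J_L(u)\big]\ge\mu\|v\|^2\tag{8}$$
*for all adapted $v$ with $v^{\rm b}=0$ and $\|v\|_\infty\le\rho$. In that case one can take $g(x)=\kappa|x-\theta|^2$, with a constant $\kappa>0$ and a bounded random goal $\theta$.*

*Proof.* A variation with $v^{\rm b}=0$ leaves $x_l$ unchanged, so (3) implies (8).

Conversely, assume (8). Reduce $\rho$ if necessary so that all perturbed segments stay in a compact box in $\mathcal Z$. Take a probability space carrying a segment with law $Q$, and let $\mathcal G_k=\mathcal F_k$.

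Apply Lemma 3(a) with $b_k=-\mathbb E_k[\partial J_L/\partial u_k]$ on the bound entries. Then
$$F(v)=\mathbb E\big[J_L(u+v)+p'x_l(u+v)\big]$$
has zero derivative at $0$ in every adapted bound direction. The integrand has a bounded Hessian, so
$$F(v)-F(v^{\rm f})\ge-C\|v^{\rm b}\|\big(\|v^{\rm f}\|+\|v^{\rm b}\|\big).$$
By (8), $F(v^{\rm f})-F(0)\ge\mu\|v^{\rm f}\|^2$.

Now set $g(x)=p'x+\kappa|x-x_l(u)|^2$. Lemma 3(b) gives
$$\mathcal J(u+v)-\mathcal J(u)\ge\mu\|v^{\rm f}\|^2-C\|v^{\rm b}\|\|v^{\rm f}\|+(\kappa c^2-C)\|v^{\rm b}\|^2.$$
For large $\kappa$ this is at least $\frac\mu2\|v\|^2$. Up to a term independent of $x$, we have $g(x)=\kappa|x-\theta|^2$ with $\theta=x_l(u)-p/(2\kappa)$. ∎

**Corollary 1.** *Let Assumption 1 hold, and consider diffuse laws in a sufficiently small neighborhood of the origin. If $L$ explains such a law, then so does $L+\eta$ for every smooth function $\eta$ of the core variables. Moreover, every smooth cost explains every such law, for every $l$, in each of the following cases:*

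*(a) $m=1$ and the system is not flat;*

*(b) $m<n$ and the Taylor polynomial of $f$ of degree $n+1$ lies in a certain open dense set.*

*For $m=1$ and $d=0$, flatness is equivalent to static feedback linearizability.*

*Proof.* For a function $\eta$ of the core, $J_\eta$ does not depend on the free inputs, so (8) is unchanged. If no input is free, (8) is vacuous. It remains to show that no input is free in the two cases.

In case (a) the core is nonempty. By controllability it has an input, which is the only one.

For (b), choose inputs satisfying (N1). Let $y$ be one input and $F$ a component of $f$ with index outside $I$. If the matrix $(\partial_y^k\partial_{x^i}F(0))_{1\le k,i\le n}$ is invertible, then $\mathcal N_1=\{0\}$ near the origin. The equilibrium is then regular and $\nu=0$. Invertibility is an open condition. It is achieved by adding $t\sum_i x^i\,(y)^i$ to $F$, for any small $t\ne0$, where $(y)^i$ is the $i$th power.

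Finally, let $m=1$ and $d=0$. If the system is flat, the state is a function of the last $n$ normal-form inputs. By controllability this function is a local diffeomorphism, and it conjugates the system to a shift register. Conversely, a controllable linear system has a deadbeat feedback. ∎

**Remark.** When no input is free, the proof allows any radius $\rho$ for which the competing segments stay in a compact subset of $\mathcal Z$. Only $\kappa$ has to grow. The conclusion is therefore not an artifact of a tiny radius. The explaining continuation cost can be large, however, and Section 4.2 shows what a bound on it changes.

### 3.3 Properties of Optimal Segments

**Assumption 2.** At the origin, $L_x=0$, $L_u=0$, the Hessian of $L$ in $(x,u)$ is positive definite, and $\tilde A=A-BL_{uu}^{-1}L_{ux}$ is invertible.

This assumption does not depend on the coordinates. Its last part holds, for example, if $A$ is invertible and $L_{ux}(0)=0$. The costate equations under uncertainty are
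$$L_u(z_k)+B_k'p_k=0,\qquad\lambda_k=L_x(z_k)+A_k'p_k,\qquad p_{k-1}=\mathbb E[\lambda_k\mid\mathcal G_{k-1}].\tag{9}$$
The martingale differences $\zeta_k=\lambda_k-p_{k-1}$ are the demonstrator's surprises.

**Lemma 4 (Generation Property).** *Under Assumptions 1 and 2, the following hold in a neighborhood of the origin that does not depend on $l$.*

*(a) If small $(\mathcal G_k)$-adapted $(z_k,p_k)$ satisfy (1) and (9), then $L$ explains the segment law with $g(x)=p_{l-1}'x$. The same holds with $L$ replaced throughout by any sufficiently $C^2$-close cost.*

*(b) The first two equations of (9) determine $(u_k,p_k)$ smoothly from $(x_k,\lambda_k,w_k)$, and $\partial u/\partial\lambda$ has rank $m$. At $w=0$, the map $T(x,\lambda)=(f,p)$ is a local diffeomorphism.*

*(c) If each $(\zeta_k,w_k)$ has a conditional density at most $D_0$ given $\mathcal G_{k-1}$, the law is diffuse with bound $CD_0$.*

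*Proof.* See Appendix D. ∎

Thus small initial data, disturbances and surprises generate optimal segments by forward recursion. With $\zeta=0$ we recover the demonstrators of Jin et al. (2021), which are therefore limits of diffuse ones.

Call a generated process *elementary* if $x_0$, $\lambda_0$ and the disturbances are deterministic and the surprises take finitely many values.

We say that $L$ *splits* if smooth local changes of state and input turn $f(\cdot,\cdot,0)$ into a product of two systems, each with at least one state, and turn $L(\cdot,\cdot,0)$ into a sum of one cost for each factor and a shaping term. By controllability, this never happens when $m=1$.

**Lemma 5 (Rigidity Property).** *Let Assumptions 1 and 2 hold. Suppose that the system is flat and in normal form, that $L$ does not split, and that $l=\nu+1$. If a smooth $\eta$ satisfies $\mathbb E[\partial J_\eta/\partial u_0]=0$ for all sufficiently small elementary processes, then near the origin $\eta$ is a multiple of $L$ plus a shaping term.*

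*Proof.* See Appendix E. ∎

### 3.4 Relationship with Prior Work

The recovery equation of Jin et al. (2021) reads $\boldsymbol H_1\omega+\boldsymbol H_2\lambda=0$. Comparing it with (5), we make three comments.

1) Eliminating $\lambda$ amounts to choosing input variations that leave the final state fixed. These generally depend on the whole segment. An uncertain demonstrator can use only adapted variations, and Theorem 1 shows that the data impose no further restriction. A gap of this kind between pathwise and adapted controllability is familiar from Peng (1994).

2) Lemma 3(a) hides a cost in the covariance between the costate and the next move. The device resembles the side bets of Crémer and McLean (1988). Boldrin and Montrucchio (1986) showed that an arbitrary smooth policy is optimal for *some* objective. In Corollary 1 the running cost is arbitrary as well.

3) Lemma 5 compares the symplectic forms of two costs, as in the theory of alternative Lagrangians (Barbero-Liñán et al. 2018). Product structures are a known source of ambiguity in IOC (Jean et al. 2019). The additional step here is that a single surprise forces the two costates to be affinely related.

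## 4 Proposed IOC Approaches

We first settle exact identification and give an estimator. We then determine the observation length needed for approximate identification. Normal-form coordinates are used throughout this section.

### 4.1 Exact IOC from Short Segments

For a flat system and $l\ge\nu+1$, all entries of $u_0$ are free. Let $s$ be the first coordinate of $x_0$, and choose $V_0=[I,\ sI,\ \dots,\ s^{r-2}I]$ and $V_k=0$ for $k>0$. Then $X_l=0$, and (4) becomes
$$\boldsymbol C(Q)=\mathbb E\operatorname{col}\{R,\ sR,\ \dots,\ s^{r-2}R\},\qquad R=(\partial J_\phi/\partial u_0)'.\tag{10}$$
Here the superscripts on $s$ are powers. By (5), every weight vector that explains $Q$ lies in $\ker\boldsymbol C(Q)$.

Fix a compact box $\mathcal K\subset\mathcal Z$ with the origin in its interior. Let $\mathcal Q_l$ be the set of diffuse laws with all $z_k\in\mathcal K$ that $L$ explains, with the weak topology. It is nonempty by Lemma 4.

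**Theorem 2 (Flatness Criterion).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that the system is flat with memory $\nu$, that $l\ge\nu+1$, and that $L$ does not split. For every irredundant $\phi$ with $L=\omega'\phi$,*
$$\operatorname{rank}\boldsymbol C(Q)=r-1\tag{11}$$
*on an open dense subset of $\mathcal Q_l$. For these $Q$, every weight vector that explains $Q$ is a multiple of $\omega$.*

*(b) Suppose that the system is not flat, or that it is flat and $l\le\nu$. Then there is an irredundant pair of features $(L,\eta)$ such that $L+t\eta$ explains every $Q\in\mathcal Q_l$ for every $t\in\mathbb R$. In the non-flat case one $\eta$ works for all $l$.*

*Proof.* (a) The rows of $\mathbb ER$, taken over all small elementary processes, are orthogonal to $\omega$. By Lemma 5 and irredundancy, they span $\omega^\perp$. Choose $r-1$ such processes whose stacked matrices $\mathbb ER$ have rank $r-1$. Continue them to length $l$ with no further surprises or disturbances.

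Move their initial states slightly so that their values of $s$ are distinct. For their uniform mixture, (10) is the stacked matrix multiplied by an invertible block Vandermonde matrix, so it has rank $r-1$. Add small independent centered uniform noise to the surprises and disturbances. By Lemma 4 and continuity, this gives $Q^*\in\mathcal Q_l$ satisfying (11).

The set $\mathcal Q_l$ is convex. Indeed, two demonstrators can be combined by revealing a random label at time $0$, and the conditional densities of the mixture are convex combinations of theirs. The map $Q\mapsto\boldsymbol C(Q)$ is affine and continuous, and its rank never exceeds $r-1$. Hence (11) is an open condition.

For any $Q\in\mathcal Q_l$, some minor of order $r-1$ of $\boldsymbol C((1-t)Q+tQ^*)$ is a polynomial in $t$ that is nonzero at $t=1$. It is therefore nonzero for all small $t>0$. This proves density.

(b) By controllability, the equilibria $\{(x,u):f(x,u,0)=x\}$ form an $m$-dimensional manifold near the origin. Its tangent space is $\mathcal T=\{x=Ax+Bu\}$. Shaping terms are constant on this manifold, while $L$ has a strict minimum on it at the origin. So $(L,\eta)$ is irredundant whenever $\eta$ is linear and nonzero on $\mathcal T$.

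Suppose the system is not flat. On the subspace of $\mathcal T$ where the core variables vanish, (N2) determines $x$ from the inputs outside the core. The core has an input, so this subspace has dimension less than $m$. Let $\eta$ be a core coordinate that is nonzero on $\mathcal T$.

Suppose the system is flat and $l\le\nu$. Then (N2) determines $x$ from $u$ on $\mathcal T$, so every input coordinate is nonzero on $\mathcal T$. By controllability $u^{[\nu-1]}$ is nonempty, and it is bound at all times. Let $\eta$ be one of its entries.

In both cases $J_\eta$ does not depend on the free inputs, and Theorem 1 applies. ∎

**Remark.** The non-splitting hypothesis cannot be dropped. If $d=0$ and $L$ splits, a variation that fixes $x_l$ can be applied to each factor separately. Hence (8) survives any positive rescaling of the two costs.

Theorem 2(a) yields a method that solves no forward problem and estimates no policy or value function.

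> **Algorithm 1: IOC from short segments of a flat system**
>
> **Input:** features $\phi$ and $N$ independent segments of length $\nu+1$.
> 1. Express the segments and features in normal-form coordinates.
> 2. Compute $\operatorname{col}\{R,sR,\dots,s^{r-2}R\}$ for each segment, and let $\hat{\boldsymbol C}$ be the average.
> 3. Return a unit vector $\hat\omega$ that minimizes $|\hat{\boldsymbol C}\hat\omega|$.

**Corollary 2.** *Suppose that $\omega'\phi$ explains $Q$ and that (11) holds. Let $b$ bound the Frobenius norm of the matrices in Step 2, and let $\sigma_+$ be the smallest nonzero singular value of $\boldsymbol C(Q)$. Then*
$$\mathbb E\sin\angle(\hat\omega,\omega)\le\frac{2b}{\sigma_+\sqrt N}.$$

*Proof.* Take $|\omega|=1$, and let $e$ be the Frobenius norm of $\hat{\boldsymbol C}-\boldsymbol C$. Then $\mathbb Ee\le b/\sqrt N$, and
$$\sigma_+\sin\angle(\hat\omega,\omega)\le|\boldsymbol C\hat\omega|\le|\hat{\boldsymbol C}\hat\omega|+e\le|\hat{\boldsymbol C}\omega|+e\le2e.\qquad∎$$

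### 4.2 Minimal Required Observation under a Bounded Future

Let Assumptions 1 and 2 hold, with $|\omega|=1$. Let $P\succ0$ and $K$ be the stabilizing Riccati solution and the gain of the linear quadratic approximation.

The symplectic matrix $DT(0)$ is hyperbolic, with stable subspace $\lambda=Px$. By the stable manifold theorem, $T$ has a smooth local stable manifold $\lambda=\Lambda(x)$ with $D\Lambda(0)=P$. On it the input is a feedback $\pi(x)$ with $D\pi(0)=K$.

Let $z^\circ$ be the trajectory of $\pi$ from $x_0^\circ$, with $w=0$. We assume that it identifies the weights in the deterministic sense:

- (R) For some length $l_0$, the multiples of $\omega$ are the only $\tilde\omega$ for which $J_{\tilde\omega'\phi}+p'x_{l_0}$ is stationary along $z^\circ$ for some vector $p$.

This condition does not depend on the coordinates. It follows from the rank condition of Jin et al. (2021) in any coordinates where $f_x$ is invertible.

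Define the *ambiguity* $\epsilon(l)$ as the supremum of $\operatorname{dist}(\tilde\omega,\mathbb R\omega)$ over unit vectors $\tilde\omega$ and laws $Q$ with the following two properties. First, $|z_k-z_k^\circ|\le\sigma$ for all $k$ almost surely. Second, both $\omega$ and $\tilde\omega$ explain $Q$ with $\|\nabla g(x_l)\|_\infty\le1$. Thus $\epsilon(l)$ is the worst-case ambiguity left by infinitely many segments.

Call $\bar\omega\notin\mathbb R\omega$ *hidden* if $J_{\bar\omega'\phi}$ is independent of the free inputs for every $l$. This holds if $\bar\omega'\phi$ is a function of the core. In the cases of Corollary 1(a) and (b), it holds for every $\bar\omega\notin\mathbb R\omega$.

Call the disturbance *additive* if $d=n$ and $f,\phi$ depend on $(x,w)$ only through $x+w$. The spaces (6) are then constant, so the normal form can be chosen additive as well.

**Theorem 3.** *Let $x_0^\circ$ be sufficiently small and satisfy (R), and let $\sigma>0$ be sufficiently small. There are $c,C>0$, independent of $l$, with the following properties.*

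*(a) If the system is flat, then $\epsilon(l)=0$ for $l\ge l_0+\nu$.*

*(b) For large $l$, $\epsilon(l)\le e^{-cl}$. If $d=0$, then $\epsilon(l)\le e^{-cl^2}$ for large $l$.*

*(c) If a hidden vector exists, then $\epsilon(l)\ge e^{-Cl^2}$. If moreover the disturbance is additive, then $\epsilon(l)\ge e^{-Cl}$.*

*Hence, when a hidden vector exists, the minimal length for ambiguity $\varepsilon\to0$ is $\Theta(\sqrt{\log(1/\varepsilon)})$ if $d=0$, and $\Theta(\log(1/\varepsilon))$ if the disturbance is additive.*

*Proof.* Choose a norm and $\tau<1$ such that $A+BK$ has operator norm less than $\tau$. Near the origin, $A_k+B_kK$ and the closed-loop map $f_\pi(x)=f(x,\pi(x),0)$ then contract by $\tau$. Costates are measured in the dual norm.

*Step 1: reduction of the upper bounds.* Let the columns of $V^\circ$ be a basis of the input variations on $[0,l_0)$ that give $X_{l_0}=0$ along $z^\circ$. By (R), the corresponding deterministic matrix (4), denoted $\boldsymbol C^\circ$, has kernel $\mathbb R\omega$.

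Apply $V^\circ$ along the random segment. Then $|X_{l_0}|\le C\sigma$. Suppose that it can be continued in an adapted way so that
$$\sum_{l_0\le k<l}(|X_k|+|V_k|)\le C\sigma,\qquad|X_l|\le\beta.\tag{12}$$
Then $|\boldsymbol C(V,Q)-\boldsymbol C^\circ|\le C\sigma$. For small $\sigma$, it follows that $\boldsymbol C(V,Q)$ is bounded below on $\omega^\perp$, uniformly in $l$ and $Q$. By (5), it maps both $\omega$ and $\tilde\omega$ to vectors of size at most $C\beta$. Hence $\operatorname{dist}(\tilde\omega,\mathbb R\omega)\le C\beta$.

For a flat system, continuing with $V_k=0$ gives $\beta=0$ when $l\ge l_0+\nu$. For any system, $V_k=KX_k$ gives $\beta=C\tau^l$. This proves (a) and the first part of (b).

*Step 2: the case $d=0$.* We first show that the early part of the segment is predictable. Since $L$ explains $Q$, the vectors
$$p_k=\mathbb E_k\Big[\frac{\partial}{\partial x_{k+1}}\Big(\sum_{j>k}L(z_j)+g(x_l)\Big)\Big]\tag{13}$$
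satisfy (9) with respect to $(\mathcal F_k)$. Consequently
$$\lambda_k=L_x+K'L_u+(A_k+B_kK)'p_k,$$
and so $\|p_k\|_\infty\le C(|x_0^\circ|+\sigma+\tau^{l-k})$. Thus $e_k=p_k-\Lambda(x_{k+1})$ is small for $k\le l-k_0$, with $k_0$ fixed.

The matrix $H=L_{uu}(0)+B'PB$ is invertible. By the implicit function theorem, the first two equations of (9) give
$$u_k=Y(x_k,e_k),\qquad\lambda_k-\Lambda(x_k)=Z(x_k,e_k)$$
with smooth $Y,Z$. Invariance of the stable manifold gives $Y(x,0)=\pi(x)$ and $Z(x,0)=0$. Differentiation gives
$$Z_e(0,0)=A'-(L_{xu}+A'PB)H^{-1}B'=(A+BK)'.$$
Since $e_{k-1}=\mathbb E_{k-1}Z(x_k,e_k)$, we obtain $\|e_{k-1}\|_\infty\le\tau\|e_k\|_\infty$ for $k\le l-k_0$. Therefore $|u_k-\pi(x_k)|\le C\tau^{l-k}$.

Let $\bar z$ be the trajectory of $\pi$ from $x_0$. It is $\mathcal F_0$-measurable. Contraction of $f_\pi$ gives $|z_k-\bar z_k|\le C\tau^{l/2}$ for $k\le l/2$.

Divide $[l_0,l/2]$ into blocks of $n$ steps. At the start of each block, choose the least-norm variations that would bring the current $X_k$ to zero under the linearization along $\bar z$. They are adapted, and by controllability they have size at most $C|X_k|$. Along the actual segment, the block multiplies $|X_k|$ by at most $C\tau^{l/2}$.

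For large $l$ there are at least $l/(3n)$ blocks. Use $V_k=KX_k$ afterwards. Then (12) holds with
$$\beta\le C(C\tau^{l/2})^{l/(3n)}\le e^{-cl^2}.$$

*Step 3: reduction of the lower bounds.* Let $Q$ be generated as in Lemma 4, with variables and costates within $\sigma$ of those of $z^\circ$. Suppose that it is diffuse with bound $D$. Conditioning its costates on $\mathcal F_k$ preserves (9) and their smallness.

Let $\eta=\bar\omega'\phi$ with $\bar\omega$ hidden. Apply Lemma 3(a) with $b_k=-\mathbb E_k[\partial J_\eta/\partial u_k]$, which has size at most $C^l$. Formula (13), with $\eta$ in place of $L$ and $g(x)=p'x$, then gives a solution of (9) for $\eta$ of size at most $(C/\gamma)^l$.

For $t=c(\gamma/C)^l$, the cost $L+t\eta$ therefore has small costates. By Lemma 4(a), both $L$ and $L+t\eta$ explain $Q$ with linear continuation costs of gradient at most $1/2$. Normalizing $\omega+t\bar\omega$ gives
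$$\epsilon(l)\ge(cD^{-q})^l.\tag{14}$$

*Step 4: construction of the laws.* Start at $(x_0^\circ,\Lambda(x_0^\circ))$. Take independent $(\zeta_k,w_k)$ uniform on a centered cube of side $\sigma C_1^{-l}$, with $C_1$ large. By Lipschitz continuity the process stays within $\sigma$ of the reference, and $D\le C^l$. Then (14) gives $\epsilon(l)\ge e^{-Cl^2}$.

For an additive disturbance, take instead independent $(\zeta_k,\tilde\zeta_k)$ uniform on a centered cube of side $\delta$. Put
$$y_k=\Lambda^{-1}(\lambda_k),\qquad w_k=y_k+\tilde\zeta_k-x_k.$$
This defines the disturbances as fixed functions of the independent variables. Since $(x_{k+1},p_k)=T(y_k+\tilde\zeta_k,\Lambda(y_k))$, both $x_{k+1}$ and $y_{k+1}$ equal $f_\pi(y_k)+O(\delta)$. By contraction, the process stays within $O(\delta)$ of the reference for all time.

Given the past, $(\zeta_k,\tilde\zeta_k)\mapsto(\zeta_k,w_k)$ preserves volume. Choosing $\delta=c\sigma$ thus makes $D$ independent of $l$, and (14) gives $\epsilon(l)\ge e^{-Cl}$. ∎

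## 5 Examples

We illustrate the results analytically, first on the two test systems of Jin et al. (2021) and then on two non-flat systems.

### 5.1 The LQR System and the Robot Arm

Their linear system has $A=\begin{bmatrix}-1&1\\0&1\end{bmatrix}$ and $B=[1,\ 3]'$. It is controllable with one input, so it is flat with memory $2$. Their quadratic cost satisfies Assumption 2. By Theorem 2, generic distributions of three-step segments determine the weights, however many candidate features are added, provided the set stays irredundant. A single deterministic segment needs at least $r+1$ steps.

Their Euler-discretized arm satisfies $\theta_{k+1}=\theta_k+\Delta\dot\theta_k$. Take $(\theta_{k+1},\theta_k)$ as the state and $\theta_{k+2}$ as the input. This is a global normal form with $\nu=2$ and $n_2=0$, for any number of fully actuated joints. Hence $\boldsymbol C(Q)\omega=0$ holds for three-step segments and every explaining cost. Both test systems thus lie on the favorable side of the criterion.

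### 5.2 Two Non-Flat Systems

Consider
$$a_{k+1}=u_k,\qquad b_{k+1}=a_k+b_ku_k.$$
This system is globally in normal form with $\nu=0$, so every cost explains every diffuse law.

The mechanism is visible for the cost $u$. With $p_k=(\alpha_k,\beta_k)$, equations (9) read
$$1+\alpha_k+b_k\beta_k=0,\qquad\mathbb E_{k-1}\beta_k=\alpha_{k-1},\qquad\mathbb E_{k-1}[u_k\beta_k]=\beta_{k-1}.$$
Without uncertainty these are three equations in two new unknowns, and the surplus equation tests the cost. If $u_k$ has conditional mean $\bar u_k$ and conditional variance $v_k>0$, they are always solved by
$$\beta_k=\alpha_{k-1}+(\beta_{k-1}-\alpha_{k-1}\bar u_k)\frac{u_k-\bar u_k}{v_k},\qquad\alpha_k=-1-b_k\beta_k.$$
One coin flip per step is enough to remove the test.

Now take the features $L=(u-b)^2+a^2+b^2$ and $u$, with $\omega=(1,0)'$. Assumptions 1 and 2 hold. Condition (R) holds at $z^\circ=0$ with $l_0=3$, because a variation of $u_0$ changes $\sum u_k$ and does not change $x_3$ to first order. Theorem 3 gives $\epsilon(l)=e^{-\Theta(l^2)}$. With an additive disturbance it gives $e^{-\Theta(l)}$.

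For a mechanical example, take the Euler-discretized cart-pole in normalized units, with the next cart velocity as input:
$$v^+=u,\quad s^+=s+\Delta v,\quad\theta^+=\theta+\Delta\Omega,\quad\Omega^+=\Omega+\Delta\sin\theta-(u-v)\cos\theta.$$
On $0<\theta<\pi/2$, the function $u\mapsto f(x,u)$ smoothly determines $\theta$, then $\Omega$, then $v$, and then $s$. So this is a normal form with $\nu=0$. In that region every diffuse behavior is explained by every smooth running cost together with a suitable random goal.

## 6 Conclusions

This article considered learning an objective from trajectory segments when the demonstrator is uncertain about the future. Under the stated regularity and nondegeneracy assumptions, exact learning in all irredundant feature sets is possible precisely for backward-flat systems. For these systems a linear method works on generic distributions of segments whose length does not depend on the number of features. For other systems the costs of the core are invisible. A bound on the gradient of the continuation cost restores approximate learning at the rates of Theorem 3.

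Theorems 2 and 3 are local, and measurements are assumed exact. When $d>0$, the impossibility results allow the continuation cost to be correlated with the disturbances. They do not cover the narrower model with a known independent noise law and a continuation cost fixed in advance.

## A Proof of Lemma 1

We first show by induction that $\mathcal N_j$ is an analytic involutive distribution. Suppose $\mathcal N_j=\ker dh$ for an analytic submersion $h$, and put $F=h\circ f$. By regularity, $F_u$ has constant rank. Its pseudoinverse $F_u^+$ is therefore analytic, and
$$v\in\mathcal N_{j+1}(x)\iff(I-F_uF_u^+)F_xv=0\text{ for all }(u,w).$$
By the identity theorem, the size of the neighborhood in $(u,w)$ is irrelevant. Finitely many values of $(u,w)$ cut out $\mathcal N_{j+1}(0)$. Since the dimension is constant, they also cut out $\mathcal N_{j+1}(x)$ nearby. Hence $\mathcal N_{j+1}$ is analytic.

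A section $v(x)$ of $\mathcal N_{j+1}$ lifts to the vector field $(v,-F_u^+F_xv,0)$, which annihilates $F$. The bracket of two lifts has the form $([v_1,v_2],*,0)$ and also annihilates $F$. Thus $[v_1,v_2]$ lies in $\mathcal N_{j+1}$, and the Frobenius theorem completes the induction.

Once two consecutive distributions agree, all later ones agree. The sequence therefore increases strictly up to some $\nu\le n$. Choose state coordinates with $\mathcal N_j=\ker dx^{[j]}$ for all $j$. Put $i$ in $I$ if row $i$ of $B$ is independent of the preceding rows, and take $(f^i)_{i\in I}$ as the new input. This gives (N1).

The matrix $f_u^{[j]}$ has constant rank, equal to the number of entries of $u^{[j]}$. Its rows include the differentials of those entries. Hence $f^{[j]}$ depends on no other input, and a vector of $\operatorname{Im}f_u^{[j]}$ whose entries in $I$ vanish is zero. The entries in $I$ of $f_x^{[j]}v$ vanish by (N1). Therefore
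$$v\in\mathcal N_{j+1}(x)\iff f_x^{[j]}(x,\cdot)v\equiv0.$$
This gives (N2) and the second part of (N3). It follows that finitely many points $(u_i,w_i)$ make $a\mapsto(G_j(a,u_i,w_i))_i$ an immersion at $0$. This map is injective on a small box, which gives the first part of (N3).

If $n_\nu=0$, iterating (N2) shows that $x_\nu$ does not depend on $x_0$. Conversely, in any input coordinates, induction on $j$ shows that $v\in\mathcal N_j(x_0)$ whenever $A_{j-1}\cdots A_0v=0$ along all small trajectories from $x_0$. If $x_q$ does not depend on $x_0$, then $\mathcal N_q=\mathbb R^n$. Hence $n_\nu=0$ and $\nu\le q$. ∎

## B Proof of Lemma 2

Only $j\le\nu$ matters. Consider the compact set of parameters $(a,b,v)$ with $a,b$ in the box, $|v|=1$ and $b-a=|b-a|v$. Define
$$F(u,w)=\int_0^1\partial_aG_j\big(a+t(b-a),u^{[j]},w\big)\,v\,dt.$$
This is the difference quotient of $G_j$ if $a\ne b$, and the directional derivative if $a=b$. It is analytic in $(u,w)$, and by (N3) it is not identically zero.

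At every parameter and every point, some component of $F$ therefore has a nonzero derivative of some order $i\ge0$ along some line. By continuity this derivative stays bounded away from zero nearby.

We use the following sublevel estimate (Carbery et al. 1999). If $i\ge1$ and $|h^{(i)}|\ge c$ on an interval, then $\{|h|\le t\}$ has length at most $C_i(t/c)^{1/i}$. For $i=0$ the set is empty when $t<c$. Fubini's theorem and a finite cover give constants $C\ge1$ and $i_0\ge1$ with
$$\operatorname{vol}\{|F|\le t\}\le Ct^{1/i_0}\qquad(0<t\le1),$$
uniformly in the parameters.

For $t=(2CD)^{-i_0}$, the event $|F|\le t$ has probability at most $1/2$. Thus $\mathbb E|F|^2\ge t^2/2$, which is (7) with $q=2i_0$. ∎

## C Proof of Lemma 3

(a) Let $\iota:\mathbb R^I\to\mathbb R^n$ be the inclusion. By (N1), $B_k'\iota$ is the identity and $A_k'\iota=0$. We construct adapted vectors $p_k$, supported on the first $n_{l-1-k}$ coordinates, with
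$$B_k'p_k=b_k,\qquad\mathbb E_{k-1}[A_k'p_k]=p_{k-1}\quad(k\ge1).\tag{15}$$
Vectors are padded with zeros as needed.

Set $p_0=\iota b_0$. For $k\ge1$, let $j=l-1-k$ and let $\Gamma_k=\partial_aG_j$ at $z_k$. Since $x_k$ is $\mathcal F_{k-1}$-measurable, Lemma 2 gives $W_k=\mathbb E_{k-1}[\Gamma_k'\Gamma_k]\succeq\gamma I$. Put
$$q_k=\Gamma_kW_k^{-1}p_{k-1},\qquad p_k=q_k+\iota(b_k-B_k'q_k),$$
with $q_k=0$ if $n_{j+1}=0$.

By (N2), $B_k'q_k$ is supported on the bound entries, so $p_k$ has the required support. Also $A_k'p_k=\Gamma_k'q_k$. Hence (15) holds, and $|p_k|\le(C/\gamma)|p_{k-1}|+|b_k|$.

Take $p=p_{l-1}$. The stated bound follows, and the tower property gives
$$\mathbb E_k[B_k'A_{k+1}'\cdots A_{l-1}'p]=B_k'p_k=b_k.$$

(b) Let $\tilde x_k$ be the perturbed state and $\Delta_k=\|\tilde x_k^{[l-k]}-x_k^{[l-k]}\|$. By (N1), $\|v_k^{\rm b}\|\le\Delta_{k+1}$.

For $k\ge1$, both $\tilde x_k$ and $x_k$ are $\mathcal F_{k-1}$-measurable. With $j=l-1-k$, Lemma 2 applied conditionally and the Lipschitz continuity of $G_j$ give
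$$\sqrt\gamma\,\Delta_k\le\big\|G_j(\tilde x_k^{[j+1]},u_k^{[j]},w_k)-G_j(x_k^{[j+1]},u_k^{[j]},w_k)\big\|\le\Delta_{k+1}+C\|v_k^{\rm b}\|\le(1+C)\Delta_{k+1}.$$
Every $\|v_k^{\rm b}\|$ is therefore at most a constant times $\Delta_l=\|\tilde x_l-x_l\|$. ∎

## D Proof of Lemma 4

(a) We use the argument of Mangasarian (1966). For small $p$ and $w$, the function $L+p'f$ is uniformly strongly convex in $(x,u)$ on a fixed small box. This persists under $C^2$-small changes of $L$. By (9), its gradient at $z_k$ for $p=p_k$ is $(\lambda_k,0)$.

Let $\tilde z$ be a competing segment in the box, with inputs $u+v$. Then
$$L(\tilde z_k)-L(z_k)\ge\lambda_k'(\tilde x_k-x_k)-p_k'(\tilde x_{k+1}-x_{k+1})+\mu|v_k|^2.$$
The difference $\tilde x_k-x_k$ is $\mathcal G_{k-1}$-measurable, and it vanishes for $k=0$. Under the expectation we may therefore replace $\lambda_k$ by $p_{k-1}$. The sum over $k$ telescopes to (3) with $g(x)=p_{l-1}'x$.

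(b) The Jacobian of the two equations with respect to $(u,p)$ at the origin is
$$\begin{bmatrix}L_{uu}&B'\\L_{xu}&A'\end{bmatrix}.$$
Its Schur complement is $\tilde A'$, so the implicit function theorem applies. It gives $\partial u/\partial\lambda=-L_{uu}^{-1}B'(\tilde A')^{-1}$, which has rank $m$.

If $DT(0)(x,\lambda)=0$, then $p=0$, $u=-L_{uu}^{-1}L_{ux}x$ and $\tilde Ax=0$. Hence $x=0$ and $\lambda=0$.

(c) Choose a linear map $\Xi$ so that $\lambda\mapsto(u,\Xi\lambda)$ has an invertible Jacobian at the origin. On a small neighborhood this map is injective with determinant bounded away from zero, uniformly in $(x,w)$. Given $\mathcal G_{k-1}$, the vector $(u_k,\Xi\lambda_k,w_k)$ thus has density at most $CD_0$. Integrating out the bounded variable $\Xi\lambda_k$ and then conditioning on $\mathcal F_{k-1}$ proves the claim. ∎

## E Proof of Lemma 5

*Step 1: a costate for $\eta$.* Consider small elementary processes of length $n+\nu+2$, with the filtration generated by the surprises. Define
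$$\hat\lambda_k=\mathbb E\Big[\frac{\partial}{\partial x_k}\sum_{j=k}^{k+\nu-1}\eta(z_j)\,\Big|\,\mathcal G_k\Big],\qquad\hat p_k=\mathbb E[\hat\lambda_{k+1}\mid\mathcal G_k],$$
where the inputs are held fixed in the derivative. By flatness, later terms would contribute nothing.

Given $\mathcal G_k$, the window starting at $k$ is again elementary. The hypothesis and the chain rule therefore give, for $k\le n$,
$$\eta_u(z_k)+B_k'\hat p_k=0,\qquad\hat\lambda_k=\eta_x(z_k)+A_k'\hat p_k.\tag{16}$$

If no surprise occurs before time $n$, then (16) determines $\hat p_{n-1}$ uniquely from $z_0,\dots,z_{n-1}$. Indeed, the difference $e$ of two solutions satisfies $B_k'A_{k+1}'\cdots A_{n-1}'e=0$ for all $k<n$. Controllability then gives $e=0$.

*Step 2: one surprise.* Let $w=0$ until Step 5. If there are no surprises after time $k$, then $\hat\lambda_k=\Psi(x_k,\lambda_k)$ for a smooth function $\Psi$.

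Since $T$ is a local diffeomorphism, any small $(x,p)$ occurs as $(x_n,p_{n-1})$ on a path without surprises. Insert the single surprise $\zeta_n=\pm\zeta$ with equal probabilities. The first $n$ steps are unchanged, so the uniqueness in Step 1 gives
$$\tfrac12\Psi(x,p+\zeta)+\tfrac12\Psi(x,p-\zeta)=\Psi(x,p).$$
Hence $\Psi(x,\lambda)=M(x)\lambda+a(x)$ for smooth $M$ and $a$.

Regard $L$ and $\eta$ as functions of $(x,\lambda)$, and write $(x^+,p)=T(x,\lambda)$. Equations (9) and (16) become
$$dL=\lambda'dx-p'dx^+,\qquad d\eta=\Psi(x,\lambda)'dx-\Psi(x^+,p)'dx^+.\tag{17}$$

*Step 3: $M$ is constant and diagonal in suitable coordinates.* Along a linearized path without surprises,
$$\sum_{k<n}z_k'\nabla^2L(0)\,z_k=\lambda_0'x_0-\lambda_n'x_n.$$
If $x_0=x_n=0$, then all $z_k$ vanish, and by controllability so do the costates. Thus $(x,y)=(x_0,x_n)$ are local coordinates on the space of $(x_0,\lambda_0)$.

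Let $S(x,y)$ and $\hat S(x,y)$ be the sums of $L$ and $\eta$ over these $n$ steps. The Hessian of $S$ at the origin is the quadratic form just displayed, so it is positive definite. By (17), $S_x=\lambda_0$, $S_y=-\lambda_n$, and
$$\hat S_x=M(x)S_x+a(x),\qquad\hat S_y=M(y)S_y-a(y).\tag{18}$$

The matrix $S_{xy}=\partial\lambda_0/\partial y$ is invertible. Equality of the mixed derivatives of $\hat S$ gives $M(x)S_{xy}=S_{xy}M(y)'$. The map $\chi(y)=S_x(0,y)$ is therefore a local diffeomorphism with $D\chi\,M'=M(0)D\chi$. In the state coordinates $\chi$, the matrix $M$ becomes $(D\chi')^{-1}MD\chi'=M(0)'$, which is constant.

In these coordinates, differentiating (18) at the origin gives
$$\hat S_{xx}+\hat S_{yy}=M(S_{xx}+S_{yy}).$$
So $M$ is a symmetric matrix times the inverse of a positive definite one. It is therefore diagonalizable over $\mathbb R$. After a linear change of state, $M=\operatorname{diag}(c_1I,\dots,c_\ell I)$ with distinct $c_i$. Write $x=(x_{(1)},\dots,x_{(\ell)})$ accordingly, and likewise for $\lambda$.

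Put $h(x)=S(x,0)$ and $\hat h(x)=\hat S(x,0)$. By (18), $a=\nabla\hat h-M\nabla h$. Subtract the shaping terms $h-h\circ f$ from $L$ and $\hat h-\hat h\circ f$ from $\eta$, and replace $\lambda$ by $\lambda-\nabla h(x)$. With $\vartheta_i=\lambda_{(i)}'dx_{(i)}$, equations (17) become
$$dL=\sum_i(\vartheta_i-T^*\vartheta_i),\qquad d\eta=\sum_ic_i(\vartheta_i-T^*\vartheta_i).\tag{19}$$

*Step 4: there is only one block.* By (19), $T$ preserves both $\sum d\vartheta_i$ and $\sum c_i\,d\vartheta_i$. The first form is nondegenerate. Hence $DT$ commutes with the operator that multiplies the block $(x_{(i)},\lambda_{(i)})$ by $c_i$. So $DT$ is block diagonal, and $T$ is a product of maps on the blocks.

The map $(x,\lambda)\mapsto(x,x^+)$ is then a product as well. Its rank is constantly $n+m$, because $\partial u/\partial\lambda$ and $f_u$ have rank $m$. Ranks are lower semicontinuous, so each factor has constant rank.

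The image of factor $i$ is thus a manifold that projects submersively onto $x_{(i)}$. It can be parametrized by an immersion $(x_{(i)},v_i)\mapsto(x_{(i)},f_i(x_{(i)},v_i))$. Both $(x,u)$ and $(x,v_1,\dots,v_\ell)$ are coordinates on the product of these images. Hence $u\mapsto v$ is a change of input that turns $f$ into the product of the $f_i$.

By (19), $L$ is a sum of functions of the separate blocks $(x_{(i)},\lambda_{(i)})$. Setting all other blocks to zero shows that the $i$th function depends only on $(x_{(i)},v_i)$. If $\ell>1$, the cost splits, contrary to the hypothesis. So $\ell=1$, and (19) shows that $\eta-c_1L$ is constant.

*Step 5: disturbances.* Return to the normal form. Multiples of $L$ and shaping terms satisfy the hypothesis of the lemma. After subtracting them, we may assume by Step 4 that $\eta(x,u,0)=0$.

Take a path without surprises on which only $w_n$ is nonzero. Then $\hat p_n=0$ by definition, and $\hat\lambda_n=\hat p_{n-1}=0$ by the uniqueness in Step 1. Equations (16) give $\eta_x(z_n)=0$ and $\eta_u(z_n)=0$. By Lemma 4(b), such points $z_n$ fill a neighborhood of the origin. Hence $\eta$ depends on $w$ alone, and so it is a shaping term. ∎
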